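# NEWTON GEODESIC SEARCH NEAR A UNIQUE NONDEGENERATE MINIMUM: A SHORT PROOF OF QUADRATIC CONVERGENCE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the pose estimation iteration of Lee and Moore, which minimizes a cost on the rotation group by an exact search along the Newton geodesic, subject to a cone constraint. Their main theorem asserts local quadratic convergence when the global minimum is unique, nondegenerate and feasible. We derive this theorem from one elementary inequality: locally, every point that costs no more than the Newton point is quadratically close to it. The minimum is one such point and the outcome of the search is another, so they are quadratically close to each other. The proof does not differentiate the search, and it does not rely on a convergence theorem for Newton's method.

*2020 Mathematics Subject Classification.* 49M15, 65K10, 90C30.

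*Key words and phrases.* Pose estimation, rotation group, Newton's method, geodesic search, quadratic convergence.

## 1. Introduction.

Recovering the pose of a known object from one calibrated image leads to a least squares problem over the rotation group $SO_3$ [4]. Lee and Moore [3] solve it by searching an entire closed geodesic at each step, accepting only rotations that place the object in front of the camera. Their main result [3, Theorem 7.1] is that, with the Newton direction, the iterates converge quadratically from any point close enough to a unique, nondegenerate and feasible global minimum $R_*$.

The literature offers two routes to such a result. The first, taken in [3], treats the iteration as a smooth map, shows by the chain rule that its derivative vanishes at $R_*$, and bounds its second derivative. This requires smoothness of the search, a delicate matter because the search direction is undefined at $R_*$.

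The second route starts from the convergence theorem for the unit Newton step. On manifolds this is proved in [7, 1, 5], and most directly by Sprecher [8]. Shea and Schmidt [6, Proposition 2] pass from the unit step to an exact line search for strongly convex functions on $\mathbb R^n$. They convert the error of the unit step into a cost by an upper quadratic bound, observe that the search costs no more, and convert back by a lower quadratic bound. Neither [8] nor [6] covers the theorem of [3]. Combining them, with an additional argument for nonconvexity and the cone, is the shortest route from earlier work that we know.

This paper replaces the unit step theorem and both conversions by a single estimate, Lemma 5.1, which bounds the size of the sublevel set through the Newton point. That set contains both $R_*$ and the next iterate. It also lies in the feasible region, which disposes of the cone constraint.

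The two ingredients of the lemma are textbook facts, and can be found in [2, Sections 9.1.2 and 9.5.3]. Working in the chart centred at the current iterate follows [3, 8], and comparing the search with the Newton point follows [6]. Our contribution is to treat the minimum and the next iterate alike, by the same inequality. No result from these references is assumed in the proof.

## 2. Problem Formulation.

### 2.1. Cost function.

Let $m_1,\dots,m_n\in\mathbb R^3$ be the model points. Let $U_i$ be the orthogonal projector onto the line of sight of the $i$th image point, these lines not being all equal. For a rotation $R$, the optimal translation and the resulting cost are

$$
t(R)=-\Big(\sum_i (I-U_i)\Big)^{-1}\sum_i (I-U_i)Rm_i,\qquad
f(R)=\frac12\sum_i\big\|(I-U_i)(Rm_i+t(R))\big\|^2. \tag{1}
$$

This is the cost in [3, (10)].

### 2.2. Cone constraint.

With $e_3=[0\ 0\ 1]^\top$, the feasible rotations form the set

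$$
\mathcal K=\{R\in SO_3 \mid e_3^\top(Rm_i+t(R))>0,\ i=1,\dots,n\}. \tag{2}
$$

The proof uses only that $f$ is smooth and that $\mathcal K$ is open in $SO_3$.

## 3. Geometry of the Rotation Group.

For $y\in\mathbb R^3$, let $\Omega(y)$ be the skew symmetric matrix with $\Omega(y)x=y\times x$. The local parameterization at $R$ is

$$
\mu_R(y)=Re^{\Omega(y)}.
$$

It is a local diffeomorphism at $0$. For $y\ne0$, the geodesic $\tau\mapsto\mu_R(\tau y)$ has period $2\pi/\|y\|$.

Vectors carry the Euclidean norm, Hessians the operator norm, and differences of rotations the Frobenius norm. For $\|y\|\le\pi$ we have $\|\mu_R(y)-R\|=2\sqrt2\sin(\|y\|/2)$. Quadratic convergence in the Frobenius norm is therefore equivalent to quadratic convergence in the local parameters used in [3].

## 4. Optimization on the Rotation Group.

### 4.1. Newton direction.

Write $F_R=f\circ\mu_R$ for the local cost. When its Hessian at $0$ is invertible, the Newton direction is

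$$
\omega=\omega(R)=-[\nabla^2F_R(0)]^{-1}\nabla F_R(0). \tag{3}
$$

We call $\mu_R(\omega)$ the *Newton point*. A minimum $R_*$ is *nondegenerate* if $\nabla^2F_{R_*}(0)$ is invertible, and hence positive definite.

### 4.2. Geodesic search.

Call $\mu_R(\tau\omega)$ a *candidate* if

$$
\frac{\mathrm d}{\mathrm d\tau}F_R(\tau\omega)=0\quad\text{and}\quad \mu_R(\tau\omega)\in\mathcal K. \tag{4}
$$

The next iterate $s(R)$ is a candidate of least cost, with ties broken arbitrarily. If there is no candidate, then $s(R)=R$.

This is the map $s=\pi_3\circ\pi_2\circ\pi_1$ of [3, (30), (33), (34), (38)]. There the geodesic is parameterized by the angle $\tau\|\omega\|$, and the critical angles are computed from a quartic equation. When $\omega=0$, the curve is constant and our definition gives $s(R)=R$.

## 5. Convergence Analysis.

### 5.1. Points that improve on the Newton point.

**Lemma 5.1.** *Let $B$ be a closed ball centred at $0\in\mathbb R^d$, or all of $\mathbb R^d$. Let $F$ be a $C^2$ function such that, for constants $\lambda,M>0$ and all $y,z\in B$,*

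$$
\nabla^2F(y)\succeq\lambda I,\qquad \|\nabla^2F(y)-\nabla^2F(z)\|\le M\|y-z\|. \tag{5}
$$

*Suppose that $\omega=-[\nabla^2F(0)]^{-1}\nabla F(0)$ lies in $B$. Then every $z\in B$ with $F(z)\le F(\omega)$ satisfies*

$$
\|z-\omega\|\le\frac M\lambda\|\omega\|^2 .
$$

*Proof.* Since $\nabla F(0)+\nabla^2F(0)\omega=0$, Taylor's formula at $0$ gives $\|\nabla F(\omega)\|\le\frac M2\|\omega\|^2$. Taylor's formula at $\omega$ then gives

$$
0\ \ge\ F(z)-F(\omega)\ \ge\ \frac\lambda2\|z-\omega\|^2-\frac M2\|\omega\|^2\,\|z-\omega\|. \qquad\square
$$

### 5.2. Local quadratic convergence.

**Theorem 5.2** (Lee and Moore [3, Theorem 7.1]). *Let $R_*\in\mathcal K$ be the unique global minimum of $f$ on $SO_3$, and let it be nondegenerate. There are $\epsilon,C>0$ such that, whenever $R_0\in SO_3$ and $\|R_0-R_*\|\le\epsilon$, the iterates $R_{k+1}=s(R_k)$ are well defined and feasible, and*

$$
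\|R_{k+1}-R_*\|\le C\|R_k-R_*\|^2\le\tfrac12\|R_k-R_*\|\qquad(k\ge0).
$$

*In particular, $R_k$ converges quadratically to $R_*$.*

*Proof.* See Appendix A. $\square$

The condition $R_*\in\mathcal K$ is implicit in [3], where $s$ is defined as a self map of the feasible set and $R_*$ is a fixed point of $s$.

## 6. Conclusion.

Near a unique, nondegenerate and feasible global minimum, quadratic convergence of the Newton geodesic search follows from the size of one sublevel set. The argument has the following features.

- Its only tools are Taylor's formula and compactness.
- One inequality locates both the minimum and the next iterate.
- The search need not be differentiable, continuous or single valued.
- It applies unchanged to any smooth cost and any open feasible set in $SO_3$.

Like the theorem of [3], the result is local. It makes no claim about distant starting points.

## 7. Appendix A: Proof of Theorem 5.2.

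### 7.1. Localization of the sublevel set.

The function $(R,y)\mapsto F_R(y)$ is smooth, and its Hessian in $y$ is positive definite at $(R_*,0)$. Hence there are a small closed ball $B$ centred at $0$, constants $\lambda,M>0$ and an open neighbourhood $V\subset\mathcal K$ of $R_*$ such that $F_R$ satisfies (5) on $B$ for every $R\in V$. Since $R^\top X$ is near $I$ when $R$ and $X$ are near $R_*$, we may shrink $V$ so that $V\subset\mu_R(B)$ for every $R\in V$.

On $V$, the Newton direction (3) is smooth and vanishes at $R_*$, so

$$
\|\omega\|=O(\|R-R_*\|). \tag{6}
$$

Consider the sublevel set through the Newton point,

$$
S_R=\{X\in SO_3\mid f(X)\le F_R(\omega)\}.
$$

As $R\to R_*$, the level $F_R(\omega)$ tends to $f(R_*)$. By uniqueness, $f$ is bounded below on the compact set $SO_3\setminus V$ by a constant larger than $f(R_*)$. Thus, for all $R$ close enough to $R_*$, we have $\omega\in B$ and

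$$
S_R\subset V\subset\mathcal K\cap\mu_R(B). \tag{7}
$$

### 7.2. Two points of the sublevel set.

The global minimum $R_*$ belongs to $S_R$.

So does $s(R)$. Indeed, the periodic function $\tau\mapsto F_R(\tau\omega)$ attains its minimum, at a critical point, with value at most $F_R(\omega)$. The corresponding rotation lies in $S_R\subset\mathcal K$, so it is a candidate. Therefore $f(s(R))\le F_R(\omega)$.

### 7.3. Quadratic rate.

By (7), we can write $R_*=\mu_R(v)$ and $s(R)=\mu_R(y)$ with $v,y\in B$. Lemma 5.1 applies to both $v$ and $y$, and gives $\|y-v\|\le 2(M/\lambda)\|\omega\|^2$. The map $z\mapsto e^{\Omega(z)}$ is Lipschitz on $B$, so by (6),

$$
\|s(R)-R_*\|=\|e^{\Omega(y)}-e^{\Omega(v)}\|=O(\|\omega\|^2)=O(\|R-R_*\|^2),
$$

with constants independent of $R$. Let $C$ be the last constant. Choose $\epsilon\le 1/(2C)$ so small that $\|R-R_*\|\le\epsilon$ implies $R\in V$ and all of the above. The theorem follows by induction on $k$. $\square$

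**Remark 7.1.** Suppose the search is replaced by the unit step, as in [3, Remark 12.1]. Then $R_*$ need only be a nondegenerate local minimum. For $R$ near $R_*$ we still have $R_*=\mu_R(v)$ with $v\in B$, and $F_R(v)\le F_R(\omega)$ because the Newton point is near $R_*$. Section 7.3 then applies with $y=\omega$.

**Remark 7.2.** The proof needs no upper quadratic bound on the cost, and this also affects the constants. Let $h$ satisfy (5) on all of $\mathbb R^d$. Let $x_*$ be its minimum, $\omega$ its Newton step at $x$, and $e=\|x-x_*\|$. For any $x_+$ with $h(x_+)\le h(x+\omega)$, Shea and Schmidt obtain

$$
\|x_+-x_*\|\le\sqrt{L/\lambda}\;\frac{M}{2\lambda}\,e^2
$$

when $\nabla^2h\preceq LI$. They ask whether the factor $\sqrt{L/\lambda}$ is necessary [6, Section 4].

For $e\le 2\lambda/(5M)$, it can be replaced by $4$. The classical bound $\|x+\omega-x_*\|\le\frac{M}{2\lambda}e^2$, recalled in [6, (A1)], gives $\|\omega\|\le\frac65e$. Lemma 5.1, applied to $h(x+\cdot)$, then yields

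$$
\|x_+-x_*\|\le\Big(\frac{36}{25}+\frac12\Big)\frac M\lambda e^2\le\frac{2M}{\lambda}e^2 .
$$
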